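# What Does Looking Ahead Cost in Non-myopic Bayesian Optimization? A Sharp Answer on Finite Design Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A long rolling horizon is believed to make Bayesian optimization fragile when the surrogate is wrong. We determine the size of this effect for noisy optimization over a finite design space, with an arbitrary nonsingular Gaussian surrogate and knowledge-gradient rewards. With budget $N$, horizon $h$ and discount factor $\alpha\in[1/2,1]$, the probability of returning a non-optimal design is at most $e^{-c\Lambda}$, where

$$\Lambda\asymp\min\{N^{1/3},\sqrt{N/h}\}+((1-\alpha)N)^{1/3}+\log N .$$

A matching lower bound holds whenever two non-optimal designs have equal values and the initial design has enough replicates. We then characterize the horizons that tolerate mis-specification. Without discounting, the optimal $O(1/N)$ expected regret survives every Gaussian mis-specification if and only if $h=o(N/\log^2N)$. The main tool is an exchange lemma that controls the first move of the dynamic program without solving it.

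## 1 Introduction

Bayesian optimization (BO) spends a limited number of evaluations on an unknown objective, guided by a Gaussian surrogate. A myopic rule such as the knowledge gradient (KG) values only the next evaluation. A non-myopic rule solves a dynamic program (DP) over the next $h$ evaluations, carries out the first, and plans again.

Yue and Al Kontar (2020) argued that a long horizon can do harm because it relies more heavily on the surrogate, and they asked how far one should look ahead. Their experiments and those of Lee et al. (2020) support this concern. Komiyama (2022) gave a three-design example in which the full-horizon DP errs with at least polynomial probability. To our knowledge, no matching upper bound was known, and no sharp rate for intermediate horizons. At what horizon does the harm begin, and how fast does it grow?

In this work we answer both questions on finite design spaces. We first prove a regret guarantee that allows the horizon to be chosen stagewise from the data. We then find the error exponent, up to constant factors, for all $h$ and all $\alpha\in[1/2,1]$. Without discounting, it keeps its myopic order up to $h\asymp N^{1/3}$, then falls as $\sqrt{N/h}$, and reaches $\log N$ at $h\asymp N/\log^2N$. From that point on, a wrong covariance alone can raise the expected regret from $1/N$ to almost $1/\sqrt N$.

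Sec. 2 sets up the problem. Sec. 3 proves the exchange lemma and the guarantee. Sec. 4 determines the exponent, and Sec. 5 applies it to mis-specification. Related work is discussed in Sec. 6.

## 2 Background

### 2.1 Bayesian Optimization

The design space is $\mathcal X=\{1,\dots,K\}$ with $K\ge2$, and the objective is a vector $f\in\mathbb R^K$. Evaluating $x$ returns $f_x$ plus independent $\mathcal N(0,\tau^2)$ noise, where $\tau>0$. We write $\mathbb P_f$ for this law and $S_x(t)$ for the sum of the first $t$ noise terms at $x$.

The surrogate treats the objective as $\theta\sim\mathcal N(0,\Omega^{-1})$ and the noise variance as $1$. The matrix $\Omega$ is fixed and positive definite. It need not be related to $f$, and $\tau$ need not equal $1$.

A fixed initial design evaluates each $x$ a number $n_x^0\ge1$ of times. At stage $n$, that is, after $n$ evaluations in total, let $n_x$ be the number made at $x$ and $b_x$ the sum of their outcomes. With $D=\operatorname{diag}(n_x)$, the surrogate posterior is $\mathcal N(\mu,V)$, where

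$$V=(\Omega+D)^{-1},\qquad \mu=Vb .$$

The *leader* $\ell$ is a maximizer of $\mu$. At stage $N$ we return the leader, denoted $\hat x$, and incur regret $R=\max_xf_x-f_{\hat x}$.

Unless stated otherwise, $c,C>0$ depend only on $K,\Omega,\tau$ and may change from line to line. Throughout, $N$ exceeds a threshold that may also depend on the initial design.

### 2.2 Dynamic Programming

The reward of an evaluation is the increase in $\max_x\mu_x$. Fix $\alpha\in[1/2,1]$, with the convention $1/(1-\alpha)=\infty$ at $\alpha=1$. Let $T$ be an independent time with $\mathbb P(T\ge t)=\alpha^{t-1}$. If $\mu^{(t)}$ is the posterior mean after $t$ further evaluations, the *gain* of a $g$-step plan is

$$\sum_{t=1}^g\alpha^{t-1}\,\mathbb E\big[\max\mu^{(t)}-\max\mu^{(t-1)}\big]=\mathbb E\,\theta_A-\max\mu ,$$

where $A$ is the leader after $\min(T,g)$ further evaluations. The symbols $\mathbb P,\mathbb E$ without subscript refer to the current surrogate posterior. Let $W_g$ be the largest gain.

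The quantity $\mathbb E\max\mu^{(t)}-\max\mu$ is nondecreasing in $t$ and lies in $[0,K]$. Hence $W_g$ is nondecreasing in $g$, and cutting a plan off after $g$ steps loses at most $K\alpha^g$.

Fix $1\le h\le N$. At stage $n$ the policy picks a horizon $h_n\in\{1,\dots,\min(h,N-n)\}$, possibly using the data. It then makes the first move of a best $h_n$-step plan, with ties broken by any measurable rule. The *standard schedule* is $h_n=\min(h,N-n)$.

### 2.3 Rollout

All results hold for each of two classes of plans.

- **Exact lookahead** allows all adaptive plans.
- **Batch rollout** fixes the sequence of remaining designs after seeing the first outcome. This is rollout with the best non-adaptive sequence as base heuristic (compare Jiang et al., 2020).

Both give KG when $h=1$. Exact lookahead with $h=N$, $\alpha=1$ and the standard schedule is the Bayes-optimal policy for the surrogate.

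### 2.4 Posterior Estimates

Write $e_x$ for the coordinate vectors and $|u|_V^2=u^\top Vu$.

**Lemma 1.** *Let $x\ne y$, $m=\min(n_x,n_y)$ and $d=|\mu_x-\mu_y|$.*

*(a) $V_{xx}\le1/n_x$. For all $z\in\mathcal X$ and $u\in\mathbb R^K$,*

$$|(V-D^{-1})_{xz}|\le \frac C{n_xn_z},\qquad n_x|(Vu)_x|\le|u_x|+C|u|_V .$$

*(b) Making $t$ evaluations at a suitable one of $x,y$ reduces $\operatorname{Var}(\theta_x-\theta_y)$ by at least $c\min(t,m)/m^2$.*

*(c) If $x$ is the leader and $1\le t\le g$, then $W_g\ge c\,\alpha^{t-1}m^{-1}\exp\{-Cd^2m^2/\min(t,m)\}$.*

*(d) If $\mu_x\ge\mu_y$, every $g$-step plan has $\mathbb P(A=y)\le\exp(-cd^2m^2/g)$.*

*Proof.* We have $cD^{-1}\preceq V\preceq D^{-1}\preceq \mathrm{Id}$, so $|Vu|\le|u|_V$. Part (a) follows from the identities $DV=\mathrm{Id}-\Omega V$ and $V=D^{-1}-D^{-1}(\Omega-\Omega V\Omega)D^{-1}$.

For (b), put $q=V(e_x-e_y)$. Since $q_x-q_y\ge c/m$, some $z\in\{x,y\}$ has $|q_z|\ge c/m$. Making $t$ evaluations there reduces the variance by $v=q_z^2/(V_{zz}+1/t)$, which gives (b).

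After these evaluations, the expected maximum has risen by at least $\mathbb E(\sqrt vZ-d)^+\ge c\sqrt v\,e^{-d^2/v}$, where $Z$ is standard normal. This gives (c).

Finally, $\mu^{(t)}_x-\mu^{(t)}_y$ is a martingale whose increments are conditionally Gaussian with variance at most $C/m^2$, by (a). A Chernoff bound gives (d). ∎

Let $S$ be the vector with entries $S_x(n_x)$. Then $\mu-f=V(S-\Omega f)$, so (a) yields

$$\Big|\mu_x-f_x-\frac{S_x(n_x)}{n_x}\Big|\le\frac C{n_x}\Big(|f|+\max_y\frac{|S_y(n_y)|}{n_y}\Big).\tag{1}$$

## 3 Lookahead Performance Guarantees

### 3.1 The First Move of a Plan

A plan may intend to explore a neglected design later, and a rolling policy could postpone this forever. We therefore need to control first moves.

**Lemma 2 (Exchange lemma).** *Suppose a $g$-step plan starts at $i$, has gain at least $W_g-\zeta$, and $n_i\ge Cg$. Let $B\ni i$ be a set of designs with $n_x\le n_i/(8K)$ for all $x\in B\setminus\{i\}$. Then*

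$$W_g\le Cg^2\Big(\zeta+\frac{\sqrt{\mathbb P(A\in B)\,\mathbb P(A\notin B)}}{n_i}\Big).$$

*Proof.* Put $\vartheta=\theta-\mu$. Represent the centered data by a first observation $y=\vartheta_i+\varepsilon_0$ and a table $Y_{xk}=\vartheta_x+\varepsilon_{xk}$, for $x\in\mathcal X$ and $k\le g$. The $k$th later evaluation of $x$ reads $Y_{xk}$. Then $A$ is a function of $O=(y,Y)$ and $T$. With $I=\mathbb E\vartheta_A$, the gain is $\mathbb E\mu_A+I-\max\mu$. In particular $I\ge W_g-\zeta$.

For each $j\in\mathcal X$ we build a plan that starts at $j$ and feeds synthetic data to the given plan.

*Step 1: synthetic data.* Let $\kappa>0$ be a small constant, and assume $n_i\ge g/\kappa$. Put

$$w=Ve_i-V_{ii}\mathbf 1_B,\qquad a=(\Omega+D)w .$$

Then $w_i=0$, and Lemma 1(a) gives $|a_x|\le(C+n_x1\{x\in B\setminus\{i\}\})/n_i$. So $|a_x|/n_x\le C/n_i$, and $|a_x|\le1/(4K)$ for small $\kappa$. Fix $j$ and define

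$$\delta=\frac\kappa{g^2},\qquad \gamma=\frac1{16g},\qquad \beta=(1+\delta)Ka_j,\qquad r_x=\delta+\frac\kappa g1\{x=i\},$$

$$t_x=1-r_x+K(\delta+r_x)1\{x=j\},\qquad \rho_x=t_x-\gamma1\{x=j\}.$$

For small $\kappa$ we have $|\beta|\le1/2$, all $\rho_x\in[0,1]$, $\rho_j\le1-\gamma/2$ and $\rho_i\le1-\kappa/g$. The new plan first observes $y^\circ=\vartheta_j+\varepsilon^\circ$. Define $O'=(y',Y')$ by

$$y'=\beta y^\circ,\qquad Y'_{xk}=\rho_xY_{xk}+\gamma y^\circ1\{x=j\}.$$

*Step 2: $\operatorname{Cov}(O')\preceq\operatorname{Cov}(O)$.* Consider the linear form with coefficient $u_0$ on the first observation and $u_{xk}$ on the table. Let $u\in\mathbb R^K$ have entries $u_x=\sum_ku_{xk}$, and put

$$Q=u_0^2+\big(u_j^2+\kappa u_i^2+\kappa|u|_V^2\big)/g^2 .$$

The variance of the form at $O$ minus its variance at $O'$ splits into a noise part and a signal part. Since $\sum_ku_{xk}^2\ge u_x^2/g$, the noise part is

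$$u_0^2-(\beta u_0+\gamma u_j)^2+\sum_{x,k}(1-\rho_x^2)u_{xk}^2\ \ge\ \frac{u_0^2}2-2\gamma^2u_j^2+\frac12\Big(\frac{\gamma u_j^2}{2g}+\frac{\kappa u_i^2}{g^2}\Big).$$

The factor $1/2$ before the bracket covers the case $i=j$. The signal part is $|u+u_0e_i|_V^2-|(1-\delta)u+z|_V^2$, where

$$z=z'e_j+z''e_i,\qquad z'=\beta u_0+2K\delta u_j,\qquad z''=\frac\kappa g\big(K1\{j=i\}-1\big)u_i .$$

It is at least $\delta|u|_V^2-\mathcal E$, where $\mathcal E=2|u_0(Vu)_i|+2|z^\top Vu|+|z|_V^2$. The two parts therefore sum to at least $Q/128-\mathcal E$.

The definition of $Q$, the bounds of Step 1 and Lemma 1(a) give

$$|z'|+|z''|\le C\sqrt Q,\qquad \frac{|z'|}{n_j}+\frac{|u_0|+|z''|}{n_i}\le\frac{C\kappa\sqrt Q}g,$$

$$n_x|(Vu)_x|\le Cg\sqrt{Q/\kappa}\quad\text{for }x\in\{i,j\}.$$

Also $|z|_V^2\le2z'^2/n_j+2z''^2/n_i$. Hence $\mathcal E\le C\sqrt\kappa\,Q$, and a small $\kappa$ proves the claim.

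*Step 3: comparing gains.* The new plan draws in advance an independent centered Gaussian vector with covariance $\operatorname{Cov}(O)-\operatorname{Cov}(O')$ and adds it to $O'$. The result $\tilde O$ has exactly the law of $O$. Once $y^\circ$ is known, reading a table entry of $\tilde O$ costs one evaluation. So the given plan can be run on $\tilde O$, producing a design $\tilde A$ with the law of $A$.

For each value of the added vector, this is a plan in the same class, and returning its own leader is at least as good as returning $\tilde A$. Thus $\mathbb E\theta_{\tilde A}\le\max\mu+W_g$, which gives $\mathbb E\vartheta_{\tilde A}\le I+\zeta$.

Let $\xi$ be the first coordinate of $\operatorname{Cov}(O)^{-1}O$, and let $\Xi_x$ be the sum of its coordinates in row $x$. Since $\operatorname{Cov}(O)\succeq \mathrm{Id}$, the centered variable $\xi$ has variance at most $1$. Gaussian conditioning and the equality of laws give

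$$I=\mathbb E(\xi Ve_i+V\Xi)_A,\qquad \mathbb E\vartheta_{\tilde A}=\mathbb E\Big(\beta\xi Ve_j+\sum_xt_x\Xi_xVe_x\Big)_A .$$

Averaged over $j$, the vector $\beta Ve_j$ becomes $(1+\delta)w$ and each $t_x$ becomes $1+\delta$. Therefore

$$(1+\delta)\big(I-V_{ii}\,\mathbb E[\xi1\{A\in B\}]\big)\le I+\zeta .$$

By Cauchy–Schwarz, $\delta I\le\zeta+2\sqrt{\mathbb P(A\in B)\mathbb P(A\notin B)}/n_i$. Since $I\ge W_g-\zeta$, the lemma follows. ∎

**Definition 1.** Two distinct designs $x,y$ are *$(L,H)$-close* if $(\mu_x-\mu_y)^2m^2\le L\min(H,m)$, where $m=\min(n_x,n_y)$.

**Corollary 1.** *Let $L\ge\log N$ and $H\ge\min\{h,L/(1-\alpha)\}$. Suppose the leader is $(L,H)$-close to some design, and the policy evaluates $i$ with $n_i\ge CH$. Then some $j\ne i$ satisfies*

$$n_j\ge n_i/(8K)\qquad\text{and}\qquad n_i^2(\mu_i-\mu_j)^2\le CLH .$$

*Proof.* By continuity, choose $L'\ge L$ so that $H'=\min\{h_n,L'/(1-\alpha)\}$ satisfies $L'H'=LH$. Then $1\le H'\le H$, and the given pair is $(L',H')$-close. Apply Lemma 1(c) with $t=\lfloor H'\rfloor$, using $\alpha\ge e^{-2(1-\alpha)}$. This gives $W_{h_n}\ge e^{-C_1L'}$.

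Cut the chosen plan off after $g=\min\{h_n,\lceil C_2L'/(1-\alpha)\rceil\}\le (C_2+1)H'$ steps. It loses at most $\zeta=Ke^{-C_2L'}$.

Let $J=\{j\ne i:n_j\ge n_i/(8K)\}$ and $d=\min_{j\in J}|\mu_i-\mu_j|$, with $d=\infty$ if $J$ is empty. If some $j\in J$ has $\mu_j\ge\mu_i$, take $B=\{i\}$. Otherwise take $B=\mathcal X\setminus J$. In either case Lemma 1(d) bounds $\mathbb P(A\in B)\mathbb P(A\notin B)$ by $Ke^{-cd^2n_i^2/g}$. Lemma 2 now gives

$$e^{-C_1L'}-\zeta\le W_g\le CN^2\big(\zeta+e^{-cd^2n_i^2/g}\big).$$

Since $N\le e^{L'}$, a large $C_2$ forces $d^2n_i^2\le CgL'\le CLH$. ∎

So while the leader is in doubt, the policy returns to a well-sampled design only if it is nearly tied with another well-sampled design.

### 3.2 A Regret Guarantee

Real noise tends to break such ties, which leads to the following theorem.

**Theorem 1.** *Allow any stagewise choice of horizons. Let $s\ge1+|f|^2$ and $\lambda=s+\log N$, and suppose $s\lambda\min\{h,\lambda/(1-\alpha)\}\le cN$. Then*

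$$\mathbb P_f\big(R>Cs^{3/2}/\sqrt N\big)\le Ce^{-s}.$$

*Proof. Step 1: concentration.* Apply the Gaussian maximal inequality on each block $N2^{-k-1}<t\le N2^{-k}$. Outside an event of probability $Ce^{-s}$, we get $S_x(t)^2\le Ct(s+\log(N/t))$ for all $x$ and $t\le N$. By (1) and $\log N\le\log(N/n_x)+n_x$, at every stage

$$|\mu_x-f_x|\le\bar e(n_x),\qquad \bar e(t)=C\sqrt{(s+\log(N/t))/t}.\tag{2}$$

The function $\bar e$ is decreasing.

*Step 2: near-ties are infrequent.* Let $\omega=c_1/\sqrt{sN}$, with $c_1$ small. The hypothesis ensures $\omega\ge1/N$. Fix $i\ne j$. Let $n_*$ be the first stage with $n_i,n_j\ge N/(16K^2)$, and let $X_n$ be $\mu_i-\mu_j$ at stage $n$. Let $U$ count the stages $n\ge n_*$ at which $i$ is evaluated and $|X_n|\le\omega$. If $n_*$ does not exist, $U=0$.

If $x$ is evaluated at stage $n\ge n_*$, with noise $\varepsilon_n$, then

$$X_{n+1}-X_n=q_n\varepsilon_n+q_n(f_x-\mu_x),\qquad q_n=\frac{V_{ix}-V_{jx}}{1+V_{xx}} .$$

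By Lemma 1(a), $|q_n|\asymp1/N$ for $x\in\{i,j\}$, and $|q_n|\le C/(Nn_x)$ otherwise. Under (2), the absolute values of the drift terms $q_n(f_x-\mu_x)$ therefore sum to at most

$$C\sqrt{s/N}+\frac CN\sum_{t\le N}\frac{\bar e(t)}t\le C\sqrt{s/N}.$$

Also $|X_N-X_{n_*}|\le C\sqrt{s/N}$.

Let $\varphi(x)=\sqrt{x^2+\omega^2}$ and $Z_n=\varphi(X_n+q_n\varepsilon_n)-\varphi(X_n)$. Since $\varphi$ is 1-Lipschitz, telescoping gives $\sum_{n\ge n_*}Z_n\le C\sqrt{s/N}$ under (2).

By convexity, each $Z_n$ has nonnegative conditional mean. At a stage counted by $U$, this mean is at least $c/(N^2\omega)$, because $\varphi''\ge c/\omega$ on $[-C\omega,C\omega]$. By Gaussian concentration, the centered $Z_n$ are conditionally sub-Gaussian with variance proxy $C/N^2$. So outside a further event of probability $e^{-s}$,

$$U\le CN^2\omega\sqrt{s/N}=Cc_1N .$$

Choose $c_1$ so that these counts, summed over all ordered pairs, are at most $N/(4K)$.

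*Step 3: a stage at which the leader is clear.* Some design $i$ is evaluated at least $N/K$ times. It is therefore chosen with $n_i\ge N/(2K)$ at more than $N/(4K)$ stages. At one of them, every $j\ne i$ with $n_j\ge n_i/(8K)$ has $|\mu_i-\mu_j|>\omega$. Fix that stage.

Put $L=C_1\lambda$, with $C_1\ge1$ large enough that $16t\bar e(t)^2\le L$ for all $t$. Put $H=c_2N/(sL)$. The hypothesis, with $c$ small enough, gives $H\ge\min\{h,L/(1-\alpha)\}$. For small $c_2$ we have $n_i\ge CH$, while the conclusion of Corollary 1 fails. So at this stage the leader $\ell$ is not $(L,H)$-close to any design.

*Step 4: the regret.* Suppose $R>0$, and let $x^*$ maximize $f$. Let $k=\min(n_{x^*},n_{\hat x})$ at the fixed stage. Counts only increase, so (2) at stage $N$ gives $R\le2\bar e(k)$.

We can choose $x\in\{x^*,\hat x\}\setminus\{\ell\}$ with $m=\min(n_\ell,n_x)\le k$. Then

$$0\le\mu_\ell-\mu_x\le R+2\bar e(m)\le4\bar e(m),$$

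so $(\mu_\ell-\mu_x)^2m^2\le Lm$. Since the pair is not close, $16\bar e(m)^2m^2>LH$. This reads $N/m\le Cs(s+\log(N/m))$, which implies $N/m\le Cs^2$. Hence $R\le2\bar e(m)\le Cs^{3/2}/\sqrt N$. ∎

## 4 Deciding on the Horizon and the Discount

From now on we use the standard schedule. We first show how a far-sighted policy fails, and then state the main theorem.

### 4.1 How a Tie Absorbs the Budget

We use two classical facts.

- For centered jointly Gaussian $G_1,\dots,G_k$ and $a_i\ge0$, the probability that $|G_i|\le a_i$ for all $i$ is at least $\Pr(|G_1|\le a_1)\Pr(|G_i|\le a_i\text{ for all }i\ge2)$ (Khatri, 1967; Šidák, 1967).
- Standard Brownian motion stays in $[-a,a]$ on $[0,1]$ with probability at least $(2/\pi)e^{-\pi^2/(8a^2)}$ (Chung, 1948).

**Lemma 3.** *Let $S_1,\dots,S_K$ be independent random walks with independent centered Gaussian steps of variance at most $\tau^2$. Let $L\ge C\log N$, $H\ge1$ and $1\le N_0\le N$. The event*

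$$S_x(t)^2\le L\min(t,H)\quad\text{for all }x\text{ and }t\le N\tag{3}$$

*has probability at least $ce^{-CN/(LH)}$. With probability at least $cN^{-1/2}e^{-CN/(LH)}$, it holds together with*

$$|S_1(N_0)-S_2(N_0)|\le1,\qquad (S_x(t)-S_x(N_0))^2\le L|t-N_0|\quad\text{for all }x\text{ and }t\le N.\tag{4}$$

*Proof.* By the second fact, all $S_x(t)^2\le LH$ with probability at least $ce^{-CN/(LH)}$. Add the other constraints one at a time using the first fact. The first constraint in (4) has probability at least $cN^{-1/2}$. Each of the $O(N)$ remaining ones has probability at least $1-N^{-2}$. ∎

The next construction builds on an idea of Komiyama (2022): underestimate the best design and keep two inferior designs tied. Here we also need to determine how tight the tie must be for a given horizon and discount.

**Proposition 1.** *Let $K\ge3$. There are constants $k_0$ and $C_*\ge1$ such that the following holds when all $n_x^0\ge k_0$. Let $f_1=f_2$ and $L\ge C_*\log N$. Put $\iota=(0,0,1,\dots,1)$, $D^0=\operatorname{diag}(n_x^0)$ and*

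$$H=\min\{h,L/(1-\alpha)\},\quad M=C_*\sqrt L,\quad \psi=f_1\mathbf 1-M\iota,\quad \eta=\Omega\psi+D^0(\psi-f).$$

*Then*

$$\mathbb P_f(\hat x\in\{1,2\})\ge c_0N^{-1/2}\exp\Big(-\frac{CN}{LH}-C\sum_x\frac{\eta_x^2}{n_x^0}\Big).$$

*Only $c_0$ and the threshold for $N$ depend on the initial design.*

*Proof. Step 1: wasteful evaluations.* Consider counts $\nu\ge n^0$ with total at most $N$, and let $m=\min(\nu_1,\nu_2)$. One more evaluation at $x$ reduces $\operatorname{Var}(\theta_1-\theta_2)$ by $(V_{1x}-V_{2x})^2/(1+V_{xx})$. By Lemma 1(a), this equals $\nu_x^{-2}(1+O(1/m))$ for $x\le2$, and is $O(\nu_x^{-2}m^{-2})$ for $x\ge3$.

We can therefore fix an integer $C_0$, and then $k_0$, with the following property. If $x\ge3$ or $\nu_x\ge m+C_0$, then replacing $x$ by the less sampled of designs $1,2$ increases the reduction by at least $m^{-3}\ge N^{-3}$.

Let $N_0=\lceil(N-\sum_{x\ge3}n_x^0)/2\rceil$, so that always $m\le N_0$. At a given stage, call $x$ *wasteful* if $x\ge3$ or $n_x\ge N_0+C_0$. For $t\le h_n$, let $v(t)$ be the largest variance reduction achievable by $t$ evaluations. Their order does not affect the reduction, so a wasteful evaluation can be put last and replaced. Hence any $t$ evaluations that include a wasteful design achieve at most $v(t)-N^{-3}$.

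In particular, $v(t)$ is attained using designs $1,2$ only. With the other counts fixed, the precision matrix of $(\theta_1,\theta_2)$ has diagonal entries $p_x=\nu_x+\text{const}_x$ and a constant off-diagonal entry $\rho$. Thus

$$\operatorname{Var}(\theta_1-\theta_2)=\frac{p_1+p_2+2\rho}{p_1p_2-\rho^2}.$$

Always increasing the smaller of $p_1,p_2$ gives a single non-adaptive sequence that attains $v(t)$ for every $t$.

*Step 2: the policy avoids waste.* Let $r=N-n$, $m=\min(n_1,n_2)$ and $d=\mu_1-\mu_2$. Suppose that

$$\max(\mu_1,\mu_2)-\mu_x\ge M/2\ \ (x\ge3),\qquad d^2m^2\le C_1L\min(H,r,m).\tag{5}$$

We claim that no best plan starts wastefully, provided $C_*$ is large relative to $C_1$.

Under any plan, ignoring designs $x\ge3$ lowers $\mathbb E\max\mu^{(t)}$ by at most $\sum_{x\ge3}\mathbb E(\theta_x-\theta_\ell)^+\le Ce^{-cM^2}$. What remains is

$$\tfrac12(\mu_1+\mu_2)+\tfrac12\,\mathbb E|\mu_1^{(t)}-\mu_2^{(t)}| .$$

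The increments of $\mu_1^{(t)}-\mu_2^{(t)}$ are conditionally centered Gaussian, and their conditional variances sum to the variance reduction. If this sum is surely at most $v$, appending a Gaussian increment with the unused variance produces a $\mathcal N(d,v)$ variable. By Jensen's inequality, the second term above is then at most $F(v)=\frac12\mathbb E|d+\sqrt vZ|$.

So a wasteful start obtains at most $F(v(t)-N^{-3})$ at each $t$, while the sequence of Step 1 obtains $F(v(t))$. We have $F'(v)=(8\pi v)^{-1/2}e^{-d^2/(2v)}$.

Let $t_0=\lfloor\min(H,r)\rfloor\le h_n$. For $t\ge t_0$, Lemma 1(b) and (5) give $cN^{-2}\le v(t)\le2$ and $d^2/v(t)\le CC_1L$. Also $\alpha^{t_0-1}\ge e^{-2L}$. The sequence therefore has the larger gain, by at least

$$ce^{-2L}N^{-3}e^{-CC_1L}-Ce^{-cM^2}>0 .$$

*Step 3: the event.* Let $b^0$ be the vector of initial observation sums. Then $z=b^0-(\Omega+D^0)\psi$ has law $\mathcal N(-\eta,\tau^2D^0)$. So $|z|\le1$ with probability at least $c_0\exp(-C\sum_x\eta_x^2/n_x^0)$.

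Let $\tilde S_x$ be the noise walk at $x$ with its first $n_x^0$ steps set to zero. Require $|z|\le1$, and require (3) and (4) for these walks. By independence and Lemma 3, this event has at least the stated probability.

*Step 4: induction on the stage.* Suppose no wasteful evaluation has been made after the initial design. Then

$$\mu-\psi=V\big(z+\tilde S_1(n_1)e_1+\tilde S_2(n_2)e_2\big).$$

Lemma 1(a) and (3) give $|\mu-\psi|\le C\sqrt L$. This is enough for the first condition in (5) when $C_*$ is large. They also give

$$d=\frac{\tilde S_1(n_1)}{n_1}-\frac{\tilde S_2(n_2)}{n_2}+O\Big(\frac{\sqrt L}m\Big).$$

If $r\ge H/8$, the second condition in (5) follows from (3).

If $1\le r<H/8$, then $r<N/8$. Since $n_1,n_2\le N_0+C_0$ and $n_1+n_2\ge2N_0-r-1$, both counts are within $r+C$ of $N_0$ and exceed $N/4$. By (3) and (4),

$$|d|\le C\sqrt{Lr}/N+C\sqrt{LN}\,r/N^2\le C\sqrt{Lr}/N .$$

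So (5) holds in both cases, with $C_1$ independent of $C_*$ and of the initial design. By Step 2 the next evaluation is not wasteful. At stage $N$, the first condition in (5) still holds and gives $\hat x\in\{1,2\}$. ∎

### 4.2 The Error Exponent

Define

$$\Lambda_0=\max\Big\{\min\big(N^{1/3},\sqrt{N/h}\big),\ ((1-\alpha)N)^{1/3}\Big\},\qquad \Lambda=\Lambda_0+\log N .$$

**Theorem 2 (The cost of looking ahead).** *Fix $f$ and the initial design. The constants and the threshold for $N$ may now depend on both, but not on $h$ or $\alpha$.*

*(a) $\mathbb P_f(R>0)\le e^{-c\Lambda}$.*

*(b) If two non-optimal designs have equal values and all $n_x^0\ge k_0$, then $\mathbb P_f(R>0)\ge e^{-C\Lambda}$.*

*Proof of (a).* Assume $f$ is not constant, since otherwise $R=0$.

*Case $\Lambda_0\ge\log N$.* By the definition of $\Lambda_0$,

$$\min\{\Lambda_0^2h,\ \Lambda_0^3/(1-\alpha)\}\le N .\tag{6}$$

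So Theorem 1 applies with $s=c_1\Lambda_0$ for small $c_1$. Since $\Lambda_0\le N^{1/3}$, its regret threshold is at most $Cc_1^{3/2}$. For small $c_1$ this is below the smallest positive value of $R$.

*Case $\Lambda_0<\log N$.* Here $h>N/\log^2N$. Let $a>0$ be small; the constants below do not depend on it. By the maximal inequality on dyadic blocks, $S_x(t)^2\le at\log N$ for all $x$ and $t\le N$, outside an event of probability $CN^{-ca}\log N$. Then (1) gives $|\mu_x-f_x|\le C\sqrt{a\log N/n_x}$ at every stage. We show that this excludes $R>0$.

If $R>0$, some design has at most $k=Ca\log N$ evaluations at the end. At every stage the leader thus belongs to a pair with $m\le k$, and for this pair $d^2m\le Ca\log N$. Whenever $N-n\ge k$, Lemma 1(c) with $t=m$ gives $W_{h_n}\ge N^{-Ca}$. By Lemma 2 with $g=h_n$, $\zeta=0$ and $B=\{i\}$, the evaluated design satisfies

$$n_i\le C(N-n)^2N^{Ca}.\tag{7}$$

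Let $t_p=N^{4^{-p}}$, and choose $a$ so that $N^{Ca}\le t_{K+1}$. For $p=1,\dots,K+1$, consider the window of stages with $t_p<N-n\le t_{p-1}$. Some design $i_p$ is evaluated at least $t_p^4/(2K)$ times in it. In later windows, (7) permits only designs with $n_i\le Ct_p^3$, so $i_p$ is not evaluated there. Thus $i_1,\dots,i_{K+1}$ are distinct, which is impossible.

*Proof of (b).* Label the tied designs $1$ and $2$.

*Case $h\ge N^{1/3}$.* Apply Proposition 1 with $L=C_*\Lambda$. We have $|\eta|^2\le CL$ and

$$\frac N{LH}=\max\Big\{\frac N{Lh},\frac{(1-\alpha)N}{L^2}\Big\}\le\Lambda ,\tag{8}$$

which gives the bound.

*Case $h<N^{1/3}$.* Here $\Lambda\asymp N^{1/3}$. Define another objective by $f'_1=f'_2=f_1$ and $f'_x=f_1-x$ for $x\ge3$. Work under $\mathbb P_{f'}$. Let $H=C_1N^{1/3}$, and let $E$ be the event (3) with $L=H$. Lemma 3 gives $\mathbb P_{f'}(E)\ge c\exp(-CN^{1/3}/C_1^2)$. By part (a), we can fix $C_1\ge1$ so large that

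$$\mathbb P_{f'}\big(E\cap\{\hat x\in\{1,2\}\}\big)\ge\tfrac12\,\mathbb P_{f'}(E).$$

On $E$, (1) gives $|\mu_x-f'_x|\le C\sqrt{H\min(n_x,H)}/n_x$. Hence the leader is always $(CH,H)$-close to one of designs $1,2$.

If $x\ge3$ is evaluated with $n_x\ge CH$, Corollary 1 supplies $j\ne x$ with $n_j\ge n_x/(8K)$ and $n_x|\mu_x-\mu_j|\le CH$. But $|f'_x-f'_j|\ge1$, so $n_x|\mu_x-\mu_j|\ge n_x-CH$. Thus on $E$ every $x\ge3$ ends with $n_x\le CH$.

In terms of the final counts, the log-likelihood ratio of the observed data under $f$ against $f'$ is

$$\tau^{-2}\sum_{x\ge3}\Big[(f_x-f'_x)S_x(n_x)-\tfrac12(f_x-f'_x)^2n_x\Big].$$

On $E$ it is at least $-CH$. Changing measure gives $\mathbb P_f(\hat x\in\{1,2\})\ge e^{-CN^{1/3}}$. ∎

Under the conditions of (b), Theorem 2 gives the following regimes.

| Discount | Horizon | Order of $-\log\mathbb P_f(R>0)$ |
|---|---|---|
| $\alpha=1$ | $h\le N^{1/3}$, including KG | $N^{1/3}$ |
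| $\alpha=1$ | $N^{1/3}\le h\le N/\log^2N$ | $\sqrt{N/h}$ |
| $\alpha=1$ | $h\ge N/\log^2N$, including the Bayes-optimal policy | $\log N$ |
| fixed $\alpha<1$ | any $h$ | $N^{1/3}$ |

Excluding exact ties does not improve the worst case. For fixed $N$, the law of $\hat x$ is continuous in $f$. So the lower bound also holds for the supremum over nearby objectives with distinct values.

## 5 Case Study: A Mis-specified Gaussian Model

Now let $f$ be drawn from a Gaussian law $G$ that need not be the surrogate's prior. We allow $G$ to be singular. This happens, for example, when two designs differ only in an input that has no effect.

The benchmark rate is $1/N$, which no procedure can beat for nonsingular $G$. Indeed, with probability of order $N^{-1/2}$, $f$ lies in the unit ball and its two largest entries differ by between $N^{-1/2}$ and $2N^{-1/2}$. Swapping them changes the density of $f$ by a bounded factor and the law of the data by a bounded Kullback–Leibler divergence. Le Cam's two-point bound then gives $\mathbb E_GR\ge c/N$.

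**Definition 2.** Sequences $h=h(N)$ and $\alpha=\alpha(N)$ are *robust* if $\mathbb E_GR=O(1/N)$ for every Gaussian law $G$, every $\tau>0$ and every initial design.

**Theorem 3.** *Let $K\ge3$ and fix any $\Omega$. The sequences are robust if and only if*

$$\frac{\sqrt{N/h}+((1-\alpha)N)^{1/3}}{\log N}\longrightarrow\infty .$$

*If this fails, then for every $\epsilon>0$ there are an initial design and a centered Gaussian law $G$ such that, with $\tau=1$, $\mathbb E_GR\ge N^{-1/2-\epsilon}$ for infinitely many $N$.*

*Proof.* The condition is equivalent to $\Lambda_0/\log N\to\infty$.

*Sufficiency.* Let $\Delta_x=\max f-f_x>0$ and $s=c\min\{\Lambda_0,(N\Delta_x^2)^{1/3}\}$. If $s\ge1+|f|^2$, then (6) and Theorem 1 give $\mathbb P_f(\hat x=x)\le Ce^{-s}$. Hence for all $f$ and all $a\in(0,1]$,

$$\mathbb P_f(\hat x=x)\le Ce^{a|f|^2-as}.$$

For small $a$, the measure $e^{a|f|^2}G(df)$ is a finite multiple of a Gaussian law $G'$. With constants now depending on $G$,

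$$\mathbb E_GR\le Ce^{-c\Lambda_0}+C\sum_{x\ne y}\mathbb E_{G'}\Big[|f_x-f_y|\exp\{-c(N(f_x-f_y)^2)^{1/3}\}\Big].$$

The first term is $o(1/N)$. Under $G'$, each difference $f_x-f_y$ is either constant or has a bounded density. In both cases its term is $O(1/N)$.

*Necessity.* Take $\tau=1$, and pass to a subsequence on which $\Lambda_0=O(\log N)$. Use Proposition 1 with $L=C_1\log N$. By the identity in (8), a large $C_1$ makes the term $CN/(LH)$ at most $(\epsilon/4)\log N$. Now $M^2$ is a fixed multiple of $\log N$.

Since $\Omega\mathbf 1\ne0$, we may label the designs so that $(\Omega\mathbf 1)_3\ne0$. Take $n_3^0=k_0$, and $n_x^0=k\ge k_0$ for $x\ne3$. Put

$$f^*=M\,\frac{(\Omega\iota)_3+k_0}{(\Omega\mathbf 1)_3}\,\mathbf 1-M\iota+(M+2)e_3 .$$

At $f=f^*$, direct substitution gives $\eta_3=-2k_0$ and $|\eta_x|\le CM$ for $x\ne3$, with $C$ independent of $k$.

Let $\mathcal B=\{f:f_1=f_2,\ \|f-f^*\|_\infty\le1/2\}$. On $\mathcal B$ we have $f_3\ge f_1+1$, so $\hat x\in\{1,2\}$ implies $R\ge1$. We also have $\sum_x\eta_x^2/n_x^0\le CM^2/k+Ck$.

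Let $G=\mathcal N(0,\sigma^2\Pi)$, where $\Pi$ is the orthogonal projection onto $\{f_1=f_2\}$. Since $|f^*|\le CM$, we have $G(\mathcal B)\ge c_\sigma e^{-CM^2/\sigma^2}$. Proposition 1 gives

$$\mathbb E_GR\ge c_{k,\sigma}\,N^{-1/2-\epsilon/4}\exp\big(-CM^2/k-CM^2/\sigma^2\big).$$

Taking the constants $k$ and $\sigma$ large completes the proof. ∎

Without discounting, robustness is therefore equivalent to $h=o(N/\log^2N)$. With the full horizon, it is equivalent to $1/(1-\alpha)=o(N/\log^3N)$. The counterexample has the correct prior mean and noise level, so only the covariance is wrong. The sufficiency proof uses only Theorem 1, so it also covers stagewise horizons bounded by $h$.

## 6 Literature Review

### 6.1 Nonmyopia

Practical lookahead methods include rollout (Lam et al., 2016), GLASSES (González et al., 2016) and multi-step trees with non-adaptive approximations (Jiang et al., 2020). Yue and Al Kontar (2020) studied discounted KG rewards and stagewise horizons. Their rollout-improvement theorem compares expected rewards under the surrogate, whereas our bounds hold under the true objective. More recently, Takeno (2026) proved regret guarantees for a one-step lookahead method. Vu et al. (2026) bounded the loss from looking ahead with an inaccurate forecast in freeze-thaw optimization.

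### 6.2 Finite Design Spaces

Our surrogate is the correlated normal model of Frazier et al. (2009). For independent beliefs, Ryzhov (2016) derived the limiting sampling proportions of KG, and Li and Gao (2022) gave error bounds that apply beyond a random time. Theorem 2 concerns the unconditional probability at a deterministic budget. Komiyama et al. (2021) established the $1/N$ Bayesian rate for Bernoulli arms. Li and Wan (2026) discuss how tied inferior designs can starve the others when a policy targets rate-optimal proportions.

The closest result is that of Komiyama (2022). It gives a polynomial lower bound on the error of the Bayes-optimal policy for three independent designs with flat priors. Theorem 2 supplies the corresponding upper bound and covers correlated surrogates, intermediate horizons and discounting.

As for technique, Lemma 2 is a simulation argument in the spirit of Blackwell (1953). Step 2 of Theorem 1 is a discrete form of the Tanaka argument for occupation times.

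## Conclusion

On a finite design space, a far-sighted policy can spend its budget resolving a near-tie while it neglects a design that the surrogate has wrongly dismissed. We have determined how likely this is as a function of the horizon and the discount, and exactly when it can damage the expected regret rate. Either a horizon of at most $N^{1/3}$ or a fixed discount below one preserves the myopic order of the error exponent.

The results assume fixed hyperparameters, and the constants depend on $K$ and $\Omega$. The counterexample in Theorem 3 uses a singular true covariance and an unbalanced initial design. Continuous design spaces are not covered. Neither is rollout with adaptive KG as base heuristic for $h\ge3$, because the plans built in Lemma 2 leave that class.
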